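\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\zost}{\{0,1\}^*}
\newcommand{\zinf}{\{0,1\}^\infty}
\newcommand{\eps}{\varepsilon}
\newcommand{\rest}{\upharpoonright}
\newcommand{\Galg}{\mathscr{G}_{\mathrm{alg}}}
\DeclareMathOperator{\adim}{adim}
\DeclareMathOperator{\aDim}{aDim}
\DeclareMathOperator{\AVG}{AVG}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem*{mydef}{Definition}
\numberwithin{equation}{section}

\title{\LARGE\bf Algorithmic Dimensions via Learning Functions:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, from the definitions alone, of Lutz and Migunov's theorem that the algorithmic dimension of any set of infinite binary sequences is the infimum of those $s$ for which one learning function algorithmically $s$-learns the whole set. Each inequality comes from one explicit formula. A gale yields a learning function by prefix matching and a union bound, and a learning function yields a gale by a weighted sum. The proof needs no Kolmogorov complexity, no universal object, and no martingale maximal inequality. The same formulas give the companion theorem for algorithmic strong dimension.
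\end{abstract}

\section{Introduction}

The algorithmic dimension $\adim(\Gamma)$ of a set $\Gamma$ of infinite binary sequences was defined by Lutz \cite{Lutz03b} in terms of lower semicomputable betting strategies.\footnote{It is called \emph{constructive dimension} in \cite{Lutz03b}.} Two basic theorems are commonly used to bound it. The first is Mayordomo's theorem \cite{Mayo02}, which expresses the dimension of a single sequence through the Kolmogorov complexities of its prefixes. The second is \emph{absolute stability} \cite{Lutz03b}, by which the dimension of a set is the supremum of the dimensions of its elements. Absolute stability is proved with an optimal supergale built from Levin's universal semimeasure, and a theorem of Hitchcock \cite{Hitc03} carries it over to gales.

Learning theory offers another approach. A learning function reads a sequence and answers YES or NO after each bit. Osherson and Weinstein \cite{OsWe08} described weak randomness notions with such functions, and Zaffora Blando \cite{Zaff21} did the same for Martin-L\"of and Schnorr randomness. Migunov's dissertation \cite{Migu22} extended the approach to Hausdorff and computable dimension and gave an upper bound on algorithmic dimension. Lutz and Migunov \cite{LuMi24} then obtained an exact characterization. Their main theorem says that $\adim(\Gamma)$ is the infimum of those $s$ for which some learning function, subject to a semicomputability condition and a measure condition, answers YES with upper frequency at least $1-s$ along every element of $\Gamma$.

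Their proof is the only one that we know. To bound the dimension, it compresses the strings that receive many YES answers, applies Mayordomo's theorem to each sequence, and passes to $\Gamma$ by absolute stability. To build a learning function, it rescales a gale to a martingale and answers YES whenever the capital first reaches a new power of two. The measure condition then comes from the maximal inequality for martingales \cite{Vill39}. The first-passage times need not be computable, so a separate algorithm is given to approximate the frequency of YES answers.

In this paper we prove the same theorem, for arbitrary $\Gamma$, without any of these tools. To build a learning function, we list the strings on which the gale exceeds one fixed threshold and score the input by its best match with a listed string. The score is visibly lower semicomputable, and the measure condition is a union bound. To bound the dimension, we write down one gale that succeeds on all of $\Gamma$. The whole proof, in Section~\ref{sec:main}, takes about a page and invokes no earlier theorem on dimension or randomness. Section~\ref{sec:strong} reads off the other three dimension characterizations of \cite{LuMi24} from the same estimates, using the known gale characterizations for the two classical dimensions.

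Several of the ideas are borrowed. Thresholding a gale is the first step of Hitchcock's argument \cite{Hitc03}, and the resulting set is a Solovay test of the kind studied by Reimann \cite{Reim04}. Combining tests by a penalized maximum goes back to Martin-L\"of's universal test \cite{Mart66}. Our gale is Schnorr's conversion of a Martin-L\"of test into a martingale \cite{Schn71}, with weights chosen to preserve the growth rate. Ram and Ramdas \cite[Proposition 4.5]{RaRa26} use essentially the same weights for that purpose in sequential testing. What we add is the prefix-matching learning function \eqref{eq:learner}, which we have not seen elsewhere, and the observation that it and Schnorr's conversion are all that the theorem requires.

\section{Preliminaries}

We write $\zost$ for the set of binary strings, $\zinf$ for the set of infinite binary sequences, $\eps$ for the empty string, and $|w|$ for the length of $w$. The prefix relation is $\sqsubseteq$, and $X\rest n$ is the prefix of $X$ of length $n$. The longest common prefix of two strings $w$ and $v$ is $w\wedge v$. The cylinder $C_w=\{X\in\zinf\mid w\sqsubseteq X\}$ has Lebesgue measure $\lambda(C_w)=2^{-|w|}$. Logarithms are to base $2$.

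\begin{mydef}
A nonnegative real function $f$ on strings is \emph{lower semicomputable} if $f(w)$ is the limit of a nondecreasing sequence of rationals that is computable uniformly in $w$. Equivalently, the relation $f(w)>q$, for rational $q$, is computably enumerable (c.e.).
\end{mydef}

\section{Dimensions and learning functions}

We first recall the two sides of the theorem.

\begin{mydef}\cite{Lutz03a,AHLM07}
Let $s\in[0,\infty)$. An \emph{$s$-gale} is a function $d:\zost\to[0,\infty)$ with
\[
d(w0)+d(w1)=2^s d(w)\qquad\text{for all } w.
\]
It \emph{succeeds} on $\Gamma\subseteq\zinf$ if $\limsup_n d(X\rest n)=\infty$ for all $X\in\Gamma$. It \emph{succeeds strongly} if this holds with $\liminf$.
\end{mydef}

\begin{mydef}\cite{Lutz03b,Hitc03,AHLM07}
The \emph{algorithmic dimension} $\adim(\Gamma)$ is the infimum of those $s$ for which a lower semicomputable $s$-gale succeeds on $\Gamma$. Requiring strong success defines the \emph{algorithmic strong dimension} $\aDim(\Gamma)$.
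\end{mydef}

A \emph{learning function} is any function $l:\zost\to\{0,1\}$, where $1$ is read as YES and $0$ as NO. Its \emph{count} and, for $w\neq\eps$, its \emph{path average} are
\[
N_l(w)=\sum_{u\sqsubseteq w}l(u),\qquad \AVG_l(w)=\frac{N_l(w)}{|w|}.
\]
The sequences along which $l$ answers YES at least $k$ times form the set
\[
U_k=\bigcup\{C_w\mid N_l(w)\ge k\}.
\]

\begin{mydef}\cite{LuMi24}
A learning function $l$ \emph{algorithmically $s$-learns} $\Gamma\subseteq\zinf$ if
\begin{enumerate}
\item[(1)] $\AVG_l$ is lower semicomputable,
\item[(2)] $\lambda(U_k)\le 2^{-k}$ for all $k\in\N$, and
\item[(3)] $\limsup_n \AVG_l(X\rest n)\ge 1-s$ for all $X\in\Gamma$.
\end{enumerate}
The word \emph{algorithmically} is omitted if (1) is not required. The word \emph{strongly} is added if (3) holds with $\liminf$.
\end{mydef}

Condition (2) with $k=1$ forces $l(\eps)=0$, so that $N_l(w)\le|w|$. Given (2), condition (1) therefore says that $N_l$ is lower semicomputable or, since $N_l$ takes integer values, that the relation $N_l(w)\ge k$ is c.e.

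\section{Algorithmic dimension via prefix matching}\label{sec:main}

Consider first how to learn from a single target string $v$. Answer NO for the first $\lceil t|v|\rceil$ bits, and then answer YES for as long as the input remains a prefix of $v$. A random input receives at least $k\ge1$ YES answers with probability at most $2^{-t|v|-k}$, while $v$ itself receives at least $(1-t)|v|-1$. To handle many targets, we take the maximum of their counts.

Let $\Galg(\Gamma)$ be the set of all $s\in[0,\infty)$ such that some learning function algorithmically $s$-learns $\Gamma$.

\begin{theorem}\label{thm:main}\cite[Theorem 11]{LuMi24}
Every set $\Gamma\subseteq\zinf$ satisfies
\[
\adim(\Gamma)=\inf\Galg(\Gamma).
\]
\end{theorem}

\begin{proof}
Let $s\ge0$ be real and let $t>s$ be rational. It suffices to turn a witness for either infimum at $s$ into a witness for the other at $t$.

\medskip\noindent
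\emph{From a gale to a learning function.}
Let $d$ be a lower semicomputable $s$-gale that succeeds on $\Gamma$. Summing the gale condition level by level gives $\sum_{|v|=n}d(v)= 2^{sn}d(\eps)$, so $\sum_v 2^{-t|v|}d(v)$ is finite. Fix an integer $c$ greater than this sum, and let $T=\{v\mid d(v)>c\}$. Then $T$ is c.e.\ and $\sum_{v\in T}2^{-t|v|}\le1$. Define
\begin{equation}\label{eq:learner}
N(w)=\max\Bigl(\{0\}\cup\bigl\{\,|w\wedge v|-\lceil t|v|\rceil \;:\; v\in T\bigr\}\Bigr).
\end{equation}
The terms are integers no greater than $|w|$, so the maximum exists and $N(\eps)=0$. Appending a bit $b$ to $w$ raises each term by $0$ or $1$, and hence raises the maximum by $0$ or $1$. Thus $N$ is the count of the learning function given by $l(\eps)=0$ and $l(wb)=N(wb)-N(w)$. We check that $l$ algorithmically $t$-learns $\Gamma$.

\begin{enumerate}
\item[(1)] Enumerating $T$ approximates $N$ from below.

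\item[(2)] The case $k=0$ is trivial. If $k\ge1$, each sequence in $U_k$ shares its first $\lceil t|v|\rceil+k$ bits with some $v\in T$. Hence
\[
\lambda(U_k)\le\sum_{v\in T}2^{-t|v|-k}\le2^{-k}.
\]

\item[(3)] Each $X\in\Gamma$ has infinitely many prefixes $w$ in $T$. For these, the term $v=w$ of \eqref{eq:learner} gives
\begin{equation}\label{eq:count}
N(w)\ge(1-t)|w|-1.
\end{equation}
\end{enumerate}

\noindent
\emph{From a learning function to a gale.}
Now let $l$ be any learning function that algorithmically $s$-learns $\Gamma$. Define
\begin{equation}\label{eq:gale}
d(w)=2^{t|w|}\sum_{k=0}^\infty\frac{2^k}{(k+1)^2}\,\lambda(U_k\cap C_w).
\end{equation}
The series converges by (2). The function $d$ is a $t$-gale because $C_w$ is the disjoint union of $C_{w0}$ and $C_{w1}$. It is lower semicomputable because $t$ is rational and, by (1), the cylinders making up $U_k$ can be enumerated uniformly in $k$.

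For $k=N_l(w)$ we have $C_w\subseteq U_k$ and $k\le|w|$. This one term of the series shows that $d(w)\ge 2^{N_l(w)-(1-t)|w|}/(|w|+1)^2$. Hence, for every sequence $X$,
\begin{equation}\label{eq:rate}
\frac{\log d(X\rest n)}{n}\ \ge\ \AVG_l(X\rest n)-(1-t)-o(1).
\end{equation}
If $X\in\Gamma$, then by (3) the right side has limit superior at least $t-s>0$. So $d$ succeeds on $\Gamma$.
\end{proof}

Conventions for gales vary slightly. Lutz \cite{Lutz03b} uses \emph{supergales}, which satisfy $d(w0)+d(w1)\le2^sd(w)$, and Lutz and Migunov take $d(\eps)=1$ by default. Neither choice affects the result.

\begin{observation}
Theorem~\ref{thm:main} also holds if $\adim$ is defined by supergales, or by gales with $d(\eps)=1$.
\end{observation}

\begin{proof}
The first construction needs the gale condition only for the bound $\sum_{|v|=n}d(v)\le2^{sn}d(\eps)$, which holds under either convention. The second produces a $t$-gale $d$ with $d(\eps)>0$, which is in particular a supergale. To normalize it, scale $d$ by a positive rational so that $a=d(\eps)$ is at least $1$ and as close to $1$ as desired. Then $d'(w)=a^{|w|-1}d(w)$ is a $(t+\log a)$-gale with $d'(\eps)=1$. On nonempty strings, $d'$ is at least $d$ and is a product of values of $d$. So $d'$ succeeds on $\Gamma$ and is lower semicomputable.
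\end{proof}

\section{Strong and classical dimensions via prefix matching}\label{sec:strong}

The estimates \eqref{eq:count} and \eqref{eq:rate} hold prefix by prefix and do not depend on computability. They therefore also give Theorems 10, 13 and 14 of \cite{LuMi24}, with no separate covering or box-counting argument. For the two classical dimensions we use the following known result, as \cite{LuMi24} does.

\begin{theorem}\label{thm:classical}\cite{Lutz03a,AHLM07}
For $\Gamma\subseteq\zinf$, the Hausdorff dimension $\dim_H(\Gamma)$ is the infimum of those $s$ for which some $s$-gale succeeds on $\Gamma$. The packing dimension $\dim_P(\Gamma)$ is the infimum of those $s$ for which some $s$-gale succeeds strongly on $\Gamma$.
\end{theorem}

\begin{theorem}\cite{LuMi24}
Every set $\Gamma\subseteq\zinf$ satisfies
\begin{align*}
\aDim(\Gamma)&=\inf\{s\ge0\mid\text{some $l$ strongly algorithmically $s$-learns }\Gamma\},\\
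\dim_H(\Gamma)&=\inf\{s\ge0\mid\text{some $l$ $s$-learns }\Gamma\},\\
\dim_P(\Gamma)&=\inf\{s\ge0\mid\text{some $l$ strongly $s$-learns }\Gamma\}.
\end{align*}
\end{theorem}

\begin{proof}
Use \eqref{eq:learner} and \eqref{eq:gale} unchanged. If the given $s$-gale succeeds strongly on $\Gamma$, then all but finitely many prefixes of each $X\in\Gamma$ lie in $T$, so \eqref{eq:count} gives $\liminf_n\AVG_l(X\rest n)\ge1-t$. If the given learning function strongly $s$-learns $\Gamma$, then for each $X\in\Gamma$ the right side of \eqref{eq:rate} has limit inferior at least $t-s>0$, so the gale \eqref{eq:gale} succeeds strongly. This proves the first identity.

In both constructions, semicomputability of the input is used only to obtain semicomputability of the output. Omitting it and applying Theorem~\ref{thm:classical} gives the other two identities.
\end{proof}

\end{document}
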